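# Complete Policy Regret Bounds for Tallying Bandits with Unknown Forgetting Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tallying bandit, the loss of an action is an unknown function of how often it was recently played. Malik, Li and Singh asked whether complete policy regret can be minimized efficiently when recent plays count for more than old ones. We answer this question for unknown weights that fade over $m$ timesteps and unknown Lipschitz responses, with no assumption on the optimal policy. If each weight is at least $\gamma$ times the previous one, there is a sharp threshold at $\gamma=1/2$. For $\gamma\ge 1/2$, we obtain regret $\widetilde O(m^2K^{1/6}T^{5/6})$ with $K$ actions and horizon $T$. For every $\gamma<1/2$, any algorithm suffers $\Omega(T/\log^2T)$, even with two actions, no noise and $m=O(\log T)$. We also determine the minimax rate for slow forgetting, through an upper bound of $\widetilde O(m^4K^{1/4}T^{3/4+3(1-\gamma)})$ and a lower bound of $\Omega(K^{1/4}T^{3/4}/m)$. The exponent does depend on $\gamma$: at the threshold it is at least $0.76$.

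## 1 Introduction

A recommender system changes the user that it serves. Showing a genre today can build a taste for it or wear one out, and the effect weakens as time passes. The system usually knows neither how the user forgets nor how the user responds to what is remembered. It must learn both while acting.

Policy regret [3] measures performance in such interactions. Its strongest form, the *complete policy regret* (CPR), compares the player with the best sequence of actions. Malik, Li and Singh [15] showed that CPR can be minimized efficiently in the *tallying bandit*, where the loss of an action depends on its number of plays in a sliding window. That model remembers each play perfectly and then forgets it at once. Their paper ends by asking whether efficient algorithms exist when the tally gives more weight to more recent plays.

Malik, Igoe, Li and Singh [14] showed that weighted tallies are intractable when the response to the tally is arbitrary. They recovered tractability by assuming that it is nearly optimal to repeat a single action. This assumption excludes satiation, and more generally any problem in which the player gains from varying its actions. We treat weighted tallies without it, and make the following contributions.

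- We locate the boundary of tractability. For unknown weights and unknown Lipschitz responses, CPR of order $\mathrm{poly}(m,K)\,T^{1-c}$ with $c>0$ is attainable if and only if the guaranteed ratio $\gamma$ between successive weights is at least $1/2$.
- For slow forgetting, we show that the minimax CPR is $K^{1/4}T^{3/4}$, up to factors polynomial in $m$ and $\log T$. We also show that the exponent $3/4$ is unattainable at $\gamma=1/2$.
- We give efficient CPR guarantees for all log-convex forgetting curves, and for integer weights with arbitrary responses.

## 2 Problem Formulation

### 2.1 Online Learning & Complete Policy Regret

At each timestep $t=1,\dots,T$, the player chooses $a_t\in\{1,\dots,K\}$, where $2\le K\le T$. It observes a random variable in $[0,1]$ whose conditional mean is $\ell_t(a_{1:t})$. The complete policy regret is
$$
\mathcal R^{\rm cp}_T=\sum_{t=1}^T\ell_t(a_{1:t})-\min_{a'_{1:T}}\sum_{t=1}^T\ell_t(a'_{1:t}).
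$$
Our losses depend on the current action and the $m$ before it. We set $a_t=1$ for $t\le0$; any other convention changes the CPR by at most $2m$. We call a guarantee *efficient* if it has the form $\mathrm{poly}(m,K)\,T^{1-c}$ with $c>0$. As in [15], this is a statistical notion. The notation $\widetilde O$ hides powers of $\log T$.

### 2.2 Restricting The Adversary

The *pattern* of action $x$ at time $t$ is the vector $y^x_t\in\{0,1\}^m$ whose coordinate at *lag* $i$ is $\mathbb I(a_{t-i}=x)$. In a weighted tallying bandit [14], each action has an unknown weight vector $w_x$ and an unknown *response* $h_x:\mathbb R\to[0,1]$, and
$$
\ell_t(a_{1:t})=h_{a_t}\big(w_{a_t}\cdot y_t^{a_t}\big).
$$
The current play would add a constant to the tally, which we absorb into $h_x$. Unit weights give the tallying bandit.

A weighted tally can take $2^m$ values, and an arbitrary response can hide a reward at any of them [14]. One may hope to repair this by asking that the response be Lipschitz and that the weights decrease. The following counterexample shows that this fails. Here and below, a *dip of size $\epsilon$ at $\zeta$* is the 1-Lipschitz response $h(z)=\frac12-(\epsilon-|z-\zeta|)_+$.

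**Counterexample 1.** Let $m$ be even. Pair up the lags, and give the two lags in each pair opposite signs $\sigma_i$ at random. Let $w_i=(m+2-i+\sigma_i/m)/(2m)$. Without the signs, every tally would be a multiple of $1/(2m)$. The pattern supported on the negative signs has a tally midway between two such multiples. Give one action a dip of size $1/(8m)$ there, and give the others loss $1/2$. By Hoeffding's inequality, a fixed pattern enters the dip with probability at most $2e^{-m/16}$. So the expected CPR is $\Omega(T/m^2)$ whenever $m<T\le e^{m/16}/4$.

This memory ends abruptly, which leaves gaps between the typical tallies, and the reward hides in a gap. We are led to the following question.

> *How gradually must memory fade for the complete policy regret to be efficiently minimized, when the weights and the responses are both unknown?*

## 3 Fading Tallying Bandits

**Definition 1.** For $\gamma\in(0,1)$, a vector $w\in(0,1]^m$ is a *$\gamma$-curve* if
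$$
\gamma w_i\le w_{i+1}\le w_i\quad(1\le i<m),\qquad w_m\le 1/T .
$$
A *$\gamma$-fading tallying bandit* is a weighted tallying bandit in which every $w_x$ is a $\gamma$-curve and every $h_x$ is 1-Lipschitz. We write $\mathcal R_\gamma(m,K,T)$ for the minimax expected CPR over these problems.

The player knows only $\gamma,m,K$ and $T$. The curves may differ between actions, and the responses need not be monotone. The condition on $w_m$ says that a play has become negligible by the time it leaves the window. For exponential forgetting, this holds with $m=O(\log T)$.

It is useful to compare with known weights. One can then round each tally to a multiple of $1/B$, which leaves $d=O(mKB)$ unknown losses, and run the optimistic algorithm of Awasthi et al. [4]. Its usual analysis gives CPR $\widetilde O(\sqrt{dT}+md+T/B)$, and hence $\mathrm{poly}(m)\,\widetilde O(K^{1/3}T^{2/3})$, for every $\gamma$. We use this observation only as a baseline.

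With unknown weights, the player does not know which patterns have the same tally, or how to reach a given tally. It cannot start by estimating the weights either, since the response may be constant outside one narrow dip.

## 4 Main Results

Let $\alpha(\gamma)$ be the infimum of those $\alpha$ for which $\mathcal R_\gamma(m,K,T)\le\mathrm{poly}(m,K)\,T^\alpha$. The four theorems in this section imply that
$$
\begin{aligned}
&\alpha(\gamma)=1 &&\text{for }\gamma<\tfrac12,\\
&0.76\le\alpha(\gamma)\le\tfrac56&&\text{for }\gamma=\tfrac12,\\
&\tfrac34\le\alpha(\gamma)\le\min\{\tfrac56,\ \tfrac34+3(1-\gamma)\}&&\text{for }\tfrac12<\gamma<1.
\end{aligned}
$$

### 4.1 Upper Bounds

Our algorithms estimate $y\mapsto h_x(w_x\cdot y)$ on all $2^m$ patterns, one action at a time. They then play the continuation with the least estimated loss.

To *query* a pattern $y$ for action $x$ at accuracy $\eta$, play $m$ actions that produce $y$, then play $x$ and record the loss. Repeat this $\lceil4\eta^{-2}\ln T\rceil$ times, and store the average as $\widetilde f(y)$.

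The queries are built from one distribution. For $0\le k\le m$ and $b\in\{0,1\}$, let $\pi_{k,b}$ set lags $1,\dots,k$ to $b$ and fill the other lags with fair coins. Let $\nu$ be the uniform mixture of the $\pi_{k,b}$, and let $\nu_I$ be its marginal on a set of lags $I$.

Lemma 1 shows that if $\gamma\ge1/2$, then $\nu$ reaches every tally of every curve, at resolution $1/B$, with probability $\Omega(1/(mB^2))$. The same holds for the older lags on their own. We can therefore test whether two recent histories are interchangeable by trying both against a short list of older histories. Algorithm 1 uses this test to merge histories, one lag at a time.

> **Algorithm 1** (Merging Histories, for one action; inputs $B,\eta$)
>
> 1. Let $P_0$ contain only the empty pattern.
> 2. For $i=1,\dots,m$:
>    - Let $Q_i$ consist of $\lceil32mB^2\ln(m(mB+1)KT)\rceil$ independent draws from $\nu_{\{i+1,\dots,m\}}$. Set $P_i=\emptyset$.
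>    - For each $p\in P_{i-1}$ and $b\in\{0,1\}$ in turn, query the concatenations $pbq$ for $q\in Q_i$. If some $p'\in P_i$ has $|\widetilde f(pbq)-\widetilde f(p'q)|\le2\eta$ for all $q\in Q_i$, set $\delta(p,b)=p'$. Otherwise add $pb$ to $P_i$ and set $\delta(p,b)=pb$.
> 3. Output $\widehat f(y)=\widetilde f(p_m)$, where $p_0$ is empty and $p_i=\delta(p_{i-1},y_i)$.

**Theorem 1.** *For $\gamma\ge1/2$, Algorithm 1 with $B=\lceil(T/K)^{1/6}\rceil$ and $\eta=2m/B$ gives*
$$
\mathcal R_\gamma(m,K,T)\le\widetilde O\big(m^2K^{1/6}T^{5/6}\big).
$$

The proof is in Appendix A. The same method handles two further classes, as we show in Appendix E.

**Proposition 1.**

*(a) Suppose that each action has integer weights $B\ge w_1\ge\dots\ge w_m=1$ with $w_{i+1}\ge w_i/2$, where $B$ is known, and an arbitrary response. Then expected CPR $\widetilde O(m^2BK^{1/3}T^{2/3})$ is attainable.*

*(b) The bound of Theorem 1 remains attainable if the condition $w_{i+1}\ge\gamma w_i$ is replaced by the condition that $w_{i+1}/w_i$ is nondecreasing in $i$.*

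Part (a) contains the tallying bandit and linearly decaying weights. Part (b) contains exponentials of every rate, their mixtures, and stretched exponentials. Fast forgetting alone is thus harmless. The difficulty below $\gamma=1/2$ comes from a slow stretch followed by a fast one.

Algorithm 1 pays for every pair of a recent and an older history. For slow forgetting we can avoid this product. Lemma 2 gives a distribution $\mu$ such that any two models that differ substantially on a single pattern also differ noticeably on a set of mass about $1/B$.

To define $\mu$, let $G_1,G_2,G_3$ be the sets of lags congruent modulo 6 to $\{1,2\}$, $\{3,4\}$ and $\{5,0\}$. Consider the three orderings of the lags
$$
(G_1,G_2,G_3),\qquad (G_2,G_3,G_1),\qquad (G_3,G_1,G_2),
$$
with each group in increasing order. Choose an ordering and a position $c\in\{1,\dots,m\}$ uniformly. Independently fill the lags before position $c$ from their $\nu$-marginal, the lags after it from their $\nu$-marginal, and position $c$ with a fair coin. Call the resulting law $\bar\nu$. With $I_0$ and $I_1$ the even and odd lags, let $\mu=\bar\nu_{I_0}\otimes\bar\nu_{I_1}$.

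> **Algorithm 2** (Random Design, for one action; inputs $B,\eta,n$)
>
> 1. Query $2n$ independent patterns drawn from $\mu$.
> 2. Let $\mathcal V$ be the set of vectors $(\lceil Bw_i\rceil)_{i\le m}$, where $w$ is a $\gamma$-curve.
> 3. Output any $\widehat f(y)=g(v\cdot y)$, with $v\in\mathcal V$ and $g:\mathbb Z\to[0,1]$, that is within $\eta$ of every answer. If there is none, output $0$.

**Theorem 2.** *For $\gamma\ge0.9$, Algorithm 2 with the parameters of Appendix B gives*
$$
\mathcal R_\gamma(m,K,T)\le\widetilde O\big(m^4K^{1/4}T^{3/4+3(1-\gamma)}\big).
$$

The proof is in Appendix B. For $\gamma<0.9$ the displayed bound is trivial. These results have two limitations.

**Dependence on $m$.** We do not claim that the powers of $m$ are sharp. They are polylogarithmic factors for exponential forgetting, but they can make the bounds vacuous for shallow power laws.

**Computational Efficiency.** Algorithm 1 learns its model in polynomial time. Step 3 of Algorithm 2 and the final planning step use exhaustive search.

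### 4.2 Lower Bounds

Below, $c$ and $C$ are positive numerical constants. The first result shows that the constant $1/2$ in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $\gamma<1/2$, $T\ge C$ and $C\ln T\le m<T$. Even with noiseless feedback,*
$$
\mathcal R_\gamma(m,K,T)\ge c\,(1-2\gamma)\,\frac{T}{m\ln T}.
$$

The proof, in Appendix C, appends a geometric tail to Counterexample 1. A tail with ratio below $1/2$ is too light to close the gaps.

**Theorem 4.** *Let $T\ge C$ and $C\ln^2T\le m\le T^{1/4}$.*

*(a) If $\gamma\le1-1/\ln T$, then $\mathcal R_\gamma(m,K,T)\ge c\,K^{1/4}T^{3/4}/m$.*

*(b) At the threshold, $\mathcal R_{1/2}(m,K,T)\ge T^{0.76}/m$.*

In particular, for $\gamma=1-1/\ln T$ and polylogarithmic $m\ge C\ln^2T$, Theorems 2 and 4 give
$$
\mathcal R_\gamma(m,K,T)=\widetilde\Theta\big(K^{1/4}T^{3/4}\big).
$$

The proof is in Appendix D. As in Lipschitz bandits, finding a dip of size $\epsilon$ takes about $K/\epsilon^3$ observations. There, each observation costs $\epsilon$, and the rate is $T^{2/3}$. In our construction, a player who knows the weights can visit the dip for free, while a player who does not must pay $\Omega(1/\log T)$ for each useful observation. Balancing $K/\epsilon^3$ against $\epsilon T$ gives part (a).

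## 5 Related Work

**Tallying Bandits.** For unit weights, Malik et al. [15] prove bounds of $\widetilde O(mK\sqrt T)$ and $\Omega(\sqrt{mKT})$. Awasthi et al. [4] obtain $\widetilde O(\sqrt{mKT}+m^2K)$ for monotone responses. These upper bounds are better than ours in that special case.

**Weighted Tallying Bandits.** The closest work is [14]. Its upper bound is $\widetilde O(\sqrt{KT}+mK)+\alpha T$, provided that the eventual loss of some repeated action is within $\alpha$ of the least loss of any action on any pattern. In our setting this $\alpha$ can be a constant. The lower bound in [14] relies on unrestricted responses, whereas ours hold for Lipschitz responses and decreasing weights.

**Habituation & Evolving States.** Several works study effects of past actions that decay over time. They assume known dynamics [16], geometric decay with a linear or multiplicative effect [11, 13], or a known link function [2]. We assume no parametric form for the curve or the response.

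**Single Index Models.** Dey et al. [8] obtain $T^{2/3}$ regret with an unknown link and randomly drawn feature vectors, which past actions do not affect. Cohen et al. [7] recover $h(w\cdot y)$ for $w\ge0$ from queries in the solid cube, where the query point can move continuously. Our player is confined to the vertices of the cube, which is what creates the threshold.

**Techniques.** The criterion for subset sums to fill an interval goes back to Kakeya [10] and Brown [6]. Lemma 1 adds that the sums can be reached without knowing the summands. Algorithm 1 is a tolerant form of the observation table of automata learning [1]. The proof of Lemma 2 is in the spirit of self-correction [5]. The lower bounds use the hidden bump of Lipschitz bandits [12] and potential-based shaping [17]. The construction for Theorem 4(b) is related to unique expansions in non-integer bases [9].

## 6 Discussion

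Recency-weighted tallies admit efficient CPR minimization when nothing is known about the curve except that it fades gradually. Retaining half of the weight at each step is enough, and no smaller fraction is.

Several questions remain open. We determine $\alpha(\gamma)$ below the threshold and in the limit $\gamma\to1$, but only bound it for fixed $\gamma\in[1/2,1)$. Theorem 4(b) shows that it is not constant on this interval. We also do not know the right dependence on $m$, which matters for power-law forgetting. Finally, our lower bounds use non-monotone responses. Does the threshold persist for monotone ones?

## A Analysis of Algorithm 1

We begin with three observations that apply to both algorithms.

*Rounding.* Fix an action and let $F(y)=h(w\cdot y)$. For an integer $B\le T$, define
$$
u_i=\max\{Bw_i,1\},\qquad v_i=\lceil u_i\rceil,\qquad f(y)=h(v\cdot y/B).
$$
Then $v\in\{1,\dots,B\}^m$, $\gamma u_i\le u_{i+1}\le u_i$ and $u_m=1$. Also $\|F-f\|_\infty\le m/B=\eta/2$. For a pattern $y$ on a set of lags $I$, we write $v\cdot y=\sum_{i\in I}v_iy_i$.

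*Accuracy.* At most $T$ queries are completed. By the Azuma–Hoeffding inequality, with probability at least $1-2/T$ every answer is within $\eta/2$ of $F$, and hence within $\eta$ of $f$. We work on this event.

*Committing.* Suppose that with probability $1-O(1/T)$, exploration needs at most $T_0$ timesteps and gives $\|\widehat f-F\|_\infty\le\varepsilon$ for every action. The planner could follow an optimal sequence for the remaining time, and after $m$ steps it would incur the same losses as that sequence. Hence
$$
\mathbb E[\mathcal R_T^{\rm cp}]\le T_0+m+2\varepsilon T+O(1).\tag{1}
$$
This is trivially true if $T_0\ge T$. We may assume $\eta\le1$, since otherwise our bounds are trivial.

For the key lemma, let $u_1\ge\dots\ge u_m\ge1$ be any reals, and let $v_i=\lceil u_i\rceil$. For $\lambda\in[1/2,1]$, call a set of lags $I=\{i_1<\dots<i_s\}$ *$\lambda$-graded* if $u_{i_{j+1}}\ge\lambda u_{i_j}$ for all $j<s$, and $u_{i_s}=1$. Let $U_k$ be the largest $u_i$ with $i\in I$ and $i>k$, or $1$ if there is none.

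**Lemma 1.** *Let $I$ be $\lambda$-graded, and let $\theta=1/\log_2(1+\lambda)\le2$. For every integer $0\le z\le\sum_{i\in I}v_i$,*
$$
\sum_{k,b}8U_k^{\theta}\;\pi_{k,b}\Big(\sum_{i\in I}v_iy_i=z\Big)\ge1 .
$$
*In particular, $\nu_I(v\cdot y=z)\ge1/(32mU_0^\theta)$.*

### A.1 Proof of Theorem 1

For $i<m$, the set $\{i+1,\dots,m\}$ is $\frac12$-graded and has at most $mB+1$ tallies. By Lemma 1, with probability at least $1-1/(KT)$, every $Q_i$ contains a pattern with each of these tallies. (The set $Q_m$ contains only the empty pattern.) Assume that this holds.

Two patterns on lags $1,\dots,i$ with the same tally have the same values of $f$ under every extension. Their answers differ by at most $2\eta$, so they are not both added to $P_i$. Therefore $|P_i|\le mB+1$, and the algorithm makes $\widetilde O(m^3B^3)$ queries.

If $\delta(p,b)=p'\in P_i$, then $|f(pbq)-f(p'q)|\le4\eta$ for $q\in Q_i$. Both terms depend on $q$ only through its tally, so this holds for *every* $q$. Applying it at each lag of a pattern $y$ gives $|f(y)-f(p_m)|\le4m\eta$. Since $p_m$ was queried, $\|\widehat f-F\|_\infty\le6m\eta$.

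Each query takes $\widetilde O(m/\eta^2)$ timesteps. By (1),
$$
\mathbb E[\mathcal R^{\rm cp}_T]\le\widetilde O\big(Km^4B^3/\eta^2+m\eta T\big).\tag{2}
$$
For $\eta=2m/B$ this is $\widetilde O(m^2(KB^5+T/B))$, and the choice of $B$ gives the theorem. ∎

### A.2 Proof of Lemma 1

We first select a small set $A\subseteq I$ for fine adjustment. Write $A_k=A\cap(k,m]$ and $\Sigma_k=1+\sum_{i\in A_k}v_i$. For $j=s,s-1,\dots,2$, put $i_j$ into $A$ if and only if $v_{i_{j-1}}>\Sigma_{i_j}$. We claim that
$$
v_i\le\Sigma_i\quad\text{for all }i\in I.\tag{3}
$$
This holds for $i_s$. It holds for $i_{j-1}$ by definition if $i_j\notin A$. If $i_j\in A$, then by induction
$$
v_{i_{j-1}}\le2v_{i_j}\le v_{i_j}+\Sigma_{i_j}=\Sigma_{i_{j-1}}.
$$
It follows from (3), again by induction, that the subset sums of $A_k$ are exactly $0,1,\dots,\Sigma_k-1$.

If $i_j\in A$, then $u_{i_{j-1}}>\Sigma_{i_j}$, because $\Sigma_{i_j}$ is an integer. So $v_i\ge u_i>\lambda\Sigma_i$ for every $i\in A$, and each selection multiplies $\Sigma$ by more than $1+\lambda$. If $i$ is the least element of $A_k$, this gives $(1+\lambda)^{|A_k|-1}\le\Sigma_i\le2U_k$. Hence, whether or not $A_k$ is empty,
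$$
2^{|A_k|}\le8U_k^\theta.\tag{4}
$$

Now fix bits $\xi$ on $I\setminus A$. Let $J_{k,b}$ be the set of tallies on $I$ obtained by setting the lags up to $k$ to $b$, setting the later lags of $I\setminus A$ according to $\xi$, and varying the lags of $A_k$. This set consists of $\Sigma_k$ consecutive integers. Compare it with $J_{k-1,b}$.

- If $k\notin I$, the two sets are equal.
- If $k\in A$, then $J_{k,b}\subseteq J_{k-1,b}$.
- If $k\in I\setminus A$, they are translates by at most $v_k\le\Sigma_k$.

In each case their union is an interval of integers. Moreover $J_{0,0}=J_{0,1}$, $J_{m,0}=\{0\}$ and $J_{m,1}=\{\sum_{i\in I}v_i\}$. So for every $\xi$, some $J_{k,b}$ contains $z$.

For uniform $\xi$, we conclude that $\sum_{k,b}\mathbb P(z\in J_{k,b})\ge1$. Under $\pi_{k,b}$, the tally equals $z$ with probability at least $2^{-|A_k|}\mathbb P(z\in J_{k,b})$. The first claim now follows from (4). The second follows because $\nu$ mixes $2m+2\le4m$ distributions. ∎

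## B Analysis of Algorithm 2

If $m<6$ we can query every pattern, so assume $m\ge6$. Assume also $B\le T/2$, and put
$$
\beta=1+48(1-\gamma),\qquad p=2^{-31}m^{-10}B^{-\beta}.
$$

**Lemma 2.** *Let $v,v'\in\mathcal V$, let $g,g'$ be any real functions, and let $D(y)=g(v\cdot y)-g'(v'\cdot y)$. Then*
$$
\mu\big(|D|\ge\|D\|_\infty/(18m)\big)\ge p.
$$

### B.1 Proof of Theorem 2

The bound is trivial if $T<Km^8$. Otherwise take
$$
B=\big\lceil(T/(Km^8))^{1/(3+\beta)}\big\rceil,\qquad\eta=2m/B,\qquad n=\big\lceil p^{-1}\ln(B^m(mB+2)KT)\big\rceil .
$$
Note that $|\mathcal V|\le B^m$. We split the sample into two halves, which avoids a union bound over responses.

Lemma 2, applied to an indicator and the zero function, shows that each nonempty level set $\{y:v'\cdot y=z\}$ with $v'\in\mathcal V$ has mass at least $p$. So the first half meets all these sets, except with probability $B^m(mB+1)e^{-pn}$.

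Condition on such a first half. For $v'\in\mathcal V$, define $f_{v'}(y)=f(y^*)$, where $y^*$ is the first sampled pattern with $v'\cdot y^*=v'\cdot y$. This is a fixed function of $v'\cdot y$. By Lemma 2, except with probability $B^me^{-pn}$, the second half contains for every $v'$ a pattern on which
$$
|f-f_{v'}|\ge\|f-f_{v'}\|_\infty/(18m).
$$
The two failure probabilities sum to at most $1/(KT)$.

The function $f$ is feasible in Step 3. Let $\widehat f$ be the output, and let $v'$ be its weight vector. On the sample, $|\widehat f-f|\le2\eta$. The first half therefore gives $\|\widehat f-f_{v'}\|_\infty\le2\eta$. On the second half we then have $|f-f_{v'}|\le4\eta$, so $\|f-f_{v'}\|_\infty\le72m\eta$. Thus $\|\widehat f-F\|_\infty\le75m\eta$.

Since $n=\widetilde O(m^{11}B^\beta)$, (1) bounds the expected CPR by
$$
\widetilde O\big(Km^{10}B^{2+\beta}+m^2T/B\big)\le\widetilde O\big(m^4K^{1/4}T^{1-1/(3+\beta)}\big).
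$$
Finally, $1/(3+\beta)\ge\frac14-3(1-\gamma)$. ∎

### B.2 Proof of Lemma 2

We will write each value of $D$ as a short signed sum of its values at well-spread random patterns.

Let $\lambda=\gamma^6>1/2$ and $\kappa=\log_2(1/\lambda)$. Then $\kappa\le9.2(1-\gamma)\le1$. Put
$$
\theta=\frac1{\log_2(1+\lambda)}\le1+\kappa,\qquad\theta'=\frac1{\log_2(2/\lambda)}\ge1-\kappa,
$$
where the first inequality uses $1+\lambda\ge2\sqrt\lambda$. In particular $3\theta-2\theta'\le\beta$.

Since $B\le T/2$, the last six lags of any $\gamma$-curve have $u_i=1$. So any set of lags that contains a full residue class modulo 6 is $\lambda$-graded. Call a set *rich* if it contains one of $G_1,G_2,G_3$. A rich set contains a residue class of each parity.

Inequalities between distributions are pointwise. Let $M=256m^3B^{\theta-\theta'}$. A random pattern on $I$ is *smooth* if, for $e=0,1$, its restriction to $I\cap I_e$ has law at most $M\nu_{I\cap I_e}$. Restrictions of smooth patterns are smooth.

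**Lemma 3.** *For every rich $I$, every $v\in\mathcal V$ and every tally $z$ of $v$ on $I$, there is a smooth random pattern $Y$ on $I$ with $v\cdot Y=z$ always.*

*Step 1: an identity.* Split the lags into two parts. Let $S,S^*$ be patterns on the first part with $v'\cdot S=v'\cdot S^*$. Let $R,R^*$ be patterns on the second with $v\cdot R=v\cdot R^*$. Then
$$
D(S,R)=D(S,R^*)+D(S^*,R)-D(S^*,R^*).\tag{5}
$$
Indeed, $g(v\cdot y)$ satisfies (5) because it does not distinguish $R$ from $R^*$. Likewise, $g'(v'\cdot y)$ does not distinguish $S$ from $S^*$.

*Step 2: reduction to good patterns.* Let $M'=6mM^2$. Call a random pattern on all lags *good* if, for $e=0,1$, its restriction to $I_e$ has law at most $M'\bar\nu_{I_e}$.

We use the following criterion. Take one of the three orderings and a position $c$, and consider the parts of a random pattern strictly before and strictly after $c$. If one part is smooth, and the other is smooth conditionally on it, then the pattern is good. The two parts contribute the factor $M^2$, the bit at position $c$ contributes 2, and the choice of ordering and position contributes $3m$.

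Fix an ordering and index the coordinates by position. Let the first group end at position $c_0$ and the second at $c_1$. Given a pattern $y$, apply Lemma 3 independently for each $c_0\le c\le c_1$ to draw

- a smooth $S_c$ on the first $c$ positions, with $v'\cdot S_c=v'\cdot y_{\le c}$;
- a smooth $R_c$ on the remaining positions, with $v\cdot R_c=v\cdot y_{>c}$.

Apply (5) to $y$ at the cut $c_0$. Then, for $c=c_0+1,\dots,c_1$, apply it to $(S_{c-1},y_{\ge c})$ at the cut $c$. This yields
$$
D(y)=D(y_{\le c_0},R_{c_0})+D(S_{c_1},y_{>c_1})+\sum_{c=c_0+1}^{c_1}D(S_{c-1},y_c,R_c)-\sum_{c=c_0}^{c_1}D(S_c,R_c).\tag{6}
$$
There are at most $2m$ terms. The patterns in the two sums are good for each fixed $y$, and so also for random $y$. The first two patterns are good as well if $y$ is random and has smooth restrictions to the first and last groups.

Start with a fixed $y$ and apply (6) with the ordering $(G_1,G_2,G_3)$. Its first pattern is smooth on $G_2$ and on $G_3$, so we expand that term by (6) with the ordering $(G_3,G_1,G_2)$. Its second pattern is smooth on $G_1$ and on $G_2$, so we expand that term with the ordering $(G_2,G_3,G_1)$. Now $D(y)$ is a signed sum of at most $6m$ values of $D$ at good patterns.

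*Step 3: comparison with $\mu$.* Let $(S,R)$ be a good pattern, split into its even and odd lags. Given $(S,R)$, independently draw

- $S^*$ from $\bar\nu_{I_0}$ conditioned on $v'\cdot S^*=v'\cdot S$;
- $R^*$ from $\bar\nu_{I_1}$ conditioned on $v\cdot R^*=v\cdot R$.

A component of $\bar\nu$ with $c=1$ shows that $\bar\nu\ge\nu/(6m)$. By Lemma 1, both conditioning events therefore have probability at least $1/N$, where $N=192m^2B^\theta$. So the conditional laws of $S^*$ and $R^*$ are at most $N\bar\nu_{I_0}$ and $N\bar\nu_{I_1}$.

The unconditional law of $S^*$ is at most $M'\bar\nu_{I_0}$. This is because the resampling preserves $\bar\nu_{I_0}$, and $S$ obeys that bound. Consequently each of $(S,R^*)$, $(S^*,R)$ and $(S^*,R^*)$ has law at most $M'N\mu$.

By (5), $D(y)$ is always equal to a signed sum of at most $18m$ terms $D(Y_j)$, where each $Y_j$ has law at most $M'N\mu$. Choose $y$ to maximize $|D|$. Some term always has magnitude at least $\|D\|_\infty/(18m)$, so a union bound gives
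$$
1\le18mM'N\,\mu\big(|D|\ge\|D\|_\infty/(18m)\big).
$$
The lemma follows from $18mM'N\le2^{31}m^{10}B^{3\theta-2\theta'}$. ∎

### B.3 Proof of Lemma 3

By Lemma 1, some $\pi=\pi_{k,b}$, restricted to $I$, gives tally $z$ with probability at least $1/(32mU^\theta)$, where $U=U_k\le B$. Let $Y$ have law $\pi$ conditioned on this event.

We claim that under $\pi$, the tally on $I\cap I_e$ takes no value with probability more than $2mU^{-\theta'}$, for $e=0,1$. The two parities are independent under $\pi$. So the claim for one parity bounds the law of $Y$ on the other by
$$
64m^2U^{\theta-\theta'}\pi\le M\nu,
$$
where both measures are restricted to those lags. This is the assertion of the lemma.

The claim is trivial if $U\le2m$. Otherwise, take a residue class contained in $I\cap I_e$, and let $j_1$ be its first lag after $k$. This lag exists because the last six lags have $u_i=1$, and it satisfies $u_{j_1}\ge\lambda U>m$. While $u_{j_l}\ge m$, let $j_{l+1}$ be the first later lag of the class with $u_{j_{l+1}}\le u_{j_l}/2$. Then $u_{j_{l+1}}\ge\lambda u_{j_l}/2$.

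Let $d$ be the last index with $u_{j_d}\ge m$. We have $m>\lambda U(\lambda/2)^d$, and hence $2^{-d}\le2mU^{-\theta'}$. For each $l\le d$,
$$
\sum_{l<l'\le d}v_{j_{l'}}\le u_{j_l}-u_{j_d}+(d-l)<v_{j_l}.
$$
So the weights at $j_1,\dots,j_d$ have distinct subset sums. Conditioning on all other bits shows that each tally has probability at most $2^{-d}$. ∎

## C Proof of Theorem 3

Let $r=\lceil200\ln T\rceil$ and $\Delta=(1-2\gamma)/(1-\gamma)$. For $j\le r$, let $\sigma_{2j-1}=-\sigma_{2j}$ be independent uniform signs. Define $w=W/(4r)$, where
$$
W_i=2r+2-i+\frac{\Delta\sigma_i}{2r}\quad(i\le2r),\qquad W_{2r+1+j}=\gamma^j\quad(j\ge0).
$$
These weights decrease, and successive ratios among the first $2r$ are at least $1/2$. The next ratio is at least $1/(2+\Delta)\ge\gamma$. Since $m\ge C\ln T$, we have $w_m\le1/T$. So $w$ is a $\gamma$-curve.

Let $y^\sigma$ be the indicator of the negative signs. Give action 2 the weights $w$ and a dip of size $\epsilon=\Delta/(16r)$ at $w\cdot y^\sigma$. Give all other actions the constant loss $1/2$. The policy that repeatedly produces $y^\sigma$ and then plays action 2 has loss at most $T/2-\epsilon\lfloor T/(m+1)\rfloor$.

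Since $\sum_{j\ge1}\gamma^j=1-\Delta$, every pattern satisfies
$$
W\cdot y-\frac{\Delta}{2r}\,\sigma\cdot y\in\mathbb Z+[0,1-\Delta].
$$
The point $W\cdot y^\sigma\in\mathbb Z-\Delta/2$ is at distance at least $\Delta/2$ from this set. A pattern in the dip has $|W\cdot y-W\cdot y^\sigma|<\Delta/4$, and therefore $|\sigma\cdot y|>r/2$. For fixed $y$, this has probability at most $2e^{-r/8}\le T^{-2}$.

Run any algorithm on the constant feedback $1/2$. Its actions are independent of $\sigma$, so they avoid the dip with probability at least $1-1/T$. On this event its run on the true problem is identical, and its loss is $T/2$. Averaging over $\sigma$ and using $\Delta\ge1-2\gamma$ completes the proof. ∎

## D Proof of Theorem 4

Throughout this appendix $T$ is large, and
$$
r=\lceil200\ln T\rceil,\qquad n=2r+1,\qquad\rho=1-1/n,\qquad w^0_i=\rho^i.
$$
We take $C$ large enough that $m\ge2n\ln T$, so that $\rho^m\le T^{-2}$. Then $w^0$ is a $\gamma$-curve for every $\gamma\le1-1/\ln T$. Extend patterns by zeros beyond lag $m$. Call $y$ *safe* if $\sum_{i\ge1}\rho^iy_{j+i}\le r$ for all $j\ge0$.

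**Lemma 4.** *Let $0<\epsilon\le1/4$ and $J>0$. Suppose that a random $\gamma$-curve $w$ and a random number $\zeta$ have the following properties.*

1. *Every fixed pattern $y$ has $\mathbb P(|w\cdot y-\zeta|<\epsilon)\le1/J$.*
2. *This probability is at most $1/T$ if $w^0\cdot y<r+0.01$.*
3. *There is always a safe pattern $y$ with $|w\cdot y-\zeta|\le\epsilon/2$.*

*Then*
$$
\mathcal R_\gamma(m,K,T)+4\ge\min\Big\{\frac{cKJ}{n\epsilon^2},\ \frac{c\epsilon T}{m}-\frac1\epsilon\Big\}.
$$

Both applications start from a perturbation of $w^0$. For $1\le j\le r$, let $\sigma_{2j}=-\sigma_{2j+1}$ be independent uniform signs, and let $\sigma_i=0$ at other lags. Put
$$
w^\sigma=w^0+\sigma/(20r).
$$
For $i\le n$ we have $\rho^i\ge1/4$, which gives $w^\sigma_i\ge1/5$ and $0\le w_i^\sigma-w^\sigma_{i+1}\le2/n$. So $w^\sigma$ is a $\gamma$-curve for every $\gamma\le1-1/\ln T$. By Hoeffding's inequality,
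$$
w^0\cdot y<r+0.01\quad\Longrightarrow\quad\mathbb P(w^\sigma\cdot y>r+0.02)\le e^{-r/50}\le1/T.\tag{7}
$$

**Lemma 5.** *For every $\sigma$ and every $z_0\in[r-1,r]$, there is an infinite binary sequence $y$ with*
$$
\sigma\cdot y=r,\qquad\sum_{i\ge1}\rho^iy_i=z_0,\qquad\sum_{i\ge1}\rho^iy_{j+i}\le z_0\ \text{ for all }j\ge0.
$$

### D.1 Proof of Theorem 4(a)

Let $w=w^\sigma$ and $\epsilon=(K/T)^{1/4}/200$. Draw $\zeta$ uniformly from $[r+0.03,r+0.04]$, independently of $\sigma$.

Property 1 holds with $J=1/(200\epsilon)$, and Property 2 follows from (7). For Property 3, apply Lemma 5 with $z_0=\zeta-0.05$ and truncate at lag $m$. The result is safe, and its tally is within $r\rho^m\le\epsilon/2$ of $\zeta$.

Since $n\le m\le T^{1/4}$, both terms in Lemma 4 are $\Omega(K^{1/4}T^{3/4}/m)$. ∎

### D.2 Proof of Theorem 4(b)

We hide a string $\xi\in\{0,1\}^\ell$, with $\ell=\lceil0.44\ln T\rceil$, in the tail of the curve. For $1\le j\le\ell+1$, define recursively
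$$
Z_j^b=1+\sum_{i<j:\ \xi_i=b}v_i,\qquad v_j=\max\{Z_j^0,Z_j^1\}.
$$
Then $v_1=1$ and $v_j\le v_{j+1}\le2v_j$. Every string $\xi'$ satisfies $|\sum_{i<j}(\xi_i'-\xi_i)v_i|<v_j$. Using this first with $j=\ell+1$, and then at the last index where the strings differ, we obtain
$$
\sum_{i\le\ell}\xi'_iv_i\equiv\sum_{i\le\ell}\xi_iv_i\pmod{v_{\ell+1}}\quad\Longrightarrow\quad\xi'=\xi.\tag{8}
$$

These weights typically grow more slowly than $2^j$. Let $\xi$ be uniform, and let $X\ge X'$ be the sorted pair $Z_j^0,Z_j^1$. The next pair is $(2X,X')$ or $(X+X',X)$ with equal probability. Each step therefore multiplies the mean of $X+(\sqrt2-1)X'$ by $\omega=1+1/\sqrt2$. By Markov's inequality, $v_{\ell+1}\le3\omega^\ell$ with probability at least $1/2$. We condition $\xi$ on this event.

Let $L=\lceil2n\ln n\rceil$ and $\tau=\rho^{2L}$, so that $n^{-6}\le\tau\le n^{-4}$. Let $q=\tau/v_{\ell+1}$ and $\epsilon=\tau/(6\omega^\ell)\le q/2$. Define $w$ by rounding the first $2L$ weights of $w^\sigma$ up to multiples of $\tau$, and continuing with
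$$
qv_\ell,\ \dots,\ qv_1,\ q/2,\ q/4,\ \dots
$$
Rounding up preserves monotonicity and ratios of at least $1/2$, and $w_{2L}=\tau=qv_{\ell+1}$. So $w$ is a $\frac12$-curve.

Let $y^*$ begin with the first $L$ bits of the sequence in Lemma 5 for $z_0=r-0.01$. Follow these with $L$ zeros, then $\xi_\ell,\dots,\xi_1,1$, and then zeros. Set $\zeta=w\cdot y^*$. We check the three properties.

1. The number $\zeta/q$ is a half-integer, and the final geometric weights sum to less than $q$. So if $|w\cdot y-\zeta|<\epsilon$, then $y$ and $y^*$ have the same tally on the first $2L+\ell$ lags. Reducing modulo $\tau$ and using (8), we see that $y$ agrees with $\xi$ on the $\ell$ lags after lag $2L$. Property 1 thus holds with $J=2^{\ell-1}$.
2. We have $\zeta\ge z_0-r\rho^L+0.05\ge r+0.039$. Every pattern has $w\cdot y\le w^\sigma\cdot y+(2L+2)\tau\le w^\sigma\cdot y+0.001$. Property 2 follows from (7).
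3. For shifts $j<L$, the sum defining safety of $y^*$ is at most $z_0+n\rho^L\le r$. For $j\ge L$, it is at most $\ell+1\le r$. So $y^*$ is safe.

Finally, $0.44\ln\omega=0.2353\ldots$ and $0.44\ln2=0.3049\ldots$. For large $T$ this gives $\epsilon\ge T^{-0.236}$ and $J/(n\epsilon^2)\ge T^{0.77}$. Lemma 4 completes the proof. ∎

### D.3 Proof of Lemma 4

All feedback is Bernoulli. Action 1 is a *guard*, and the other actions are *candidates*. Let $b_t=\mathbb I(a_t\ne1)$ and $s_t=\sum_{i\le m}\rho^ib_{t-i}\in[0,2r]$. Define
$$
V(s)=\ln\max\{2r-s,\rho r\},\qquad\bar\ell=\tfrac12+\ln\rho.
$$

*The null problem.* Every action has weights $w^0$. Candidates have the constant loss $1/2$, and the guard has loss $\bar\ell+V(s_t)-V(\rho s_t)$. The guard's own tally is $\|w^0\|_1-s_t$, and $V$ is $1/(\rho r)$-Lipschitz. So the guard's loss is a 1-Lipschitz function of its tally, with values in $[0,1]$.

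Define the surcharge
$$
\psi(s)=\ln(1/\rho)-V(s)+V(\rho(s+1)).
$$
Since $2r-\rho(s+1)=\rho(2r-s)$, we have $\psi(s)=0$ for $s\le r$. For $s>r$,
$$
\psi(s)=\min\{\ln(1/\rho),\ \ln(r/(2r-s))\}.
$$
Thus $\psi\ge0$, and $\psi(s)\ge1/(100n)$ when $s\ge r+0.01$.

Whichever action is played, the loss at time $t$ equals
$$
\bar\ell+V(s_t)-V(\rho(s_t+b_t))+b_t\psi(s_t).
$$
Now $|s_{t+1}-\rho(s_t+b_t)|\le T^{-2}$, and $V$ varies by less than 1 on $[0,2r]$. Summing over $t$ shows that every action sequence satisfies
$$
\Big|\text{total loss}-T\bar\ell-\sum_tb_t\psi(s_t)\Big|\le2.\tag{9}
$$

Fix an algorithm with worst-case expected CPR $R$. Let $N$ count its candidate plays with $s_t\ge r+0.01$. The all-guard sequence pays no surcharge, so (9) gives
$$
\mathbb E_0N\le100n(R+4).
$$

*The alternatives.* Choose a candidate $x$ uniformly, and give it weights $w$ and a dip of size $\epsilon$ at $\zeta$. Let $H$ count the plays of $x$ with $|w\cdot y_t^x-\zeta|<\epsilon$. Under the null problem, the trajectory is independent of $(x,w,\zeta)$. Also $w^0\cdot y_t^x\le s_t$. By Properties 1 and 2, some fixed alternative therefore satisfies
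$$
\mathbb E_0H\le\frac{\mathbb E_0N/J+1}{K-1}.
$$
If $\mathbb E_0H>1/(8\epsilon^2)$, the last two displays give $R+4\ge cKJ/(n\epsilon^2)$.

Otherwise, the chain rule bounds the Kullback–Leibler divergence of the null trajectory law from the alternative one by $4\epsilon^2\,\mathbb E_0H\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In the alternative, consider the policy that repeats the following block. It plays the guard $m$ times, produces the safe pattern of Property 3 using $x$ and the guard, and then plays $x$. This policy pays no surcharge, and it gains at least $\epsilon/2$ per block. With $G=\frac12\lfloor T/(2m+1)\rfloor$, its loss is at most $T\bar\ell+2-\epsilon G$.

The algorithm's loss is at least $T\bar\ell-2-\epsilon H$. As the CPR is nonnegative, it is at least $\epsilon(G-H)_+-4$. Hence
$$
R+4\ge\epsilon\,\mathbb E_1(G-H)_+\ge\epsilon\Big(G-\mathbb E_0H-\frac G2\Big)\ge\frac{c\epsilon T}m-\frac1\epsilon.\qquad∎
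$$

### D.4 Proof of Lemma 5

Set $y_1=1$, and $y_i=\mathbb I(\sigma_i=1)$ for $2\le i\le n$. Then $\sigma\cdot y=r$. Define $z_j=z_{j-1}/\rho-y_j$. Since $r/\rho=r+\frac12$,
$$
z_j-r=\rho^{-j}\Big(z_0-r-\sum_{i\le j}\rho^i\big(y_i-\tfrac12\big)\Big).
$$
For $j\le n$, the unweighted partial sums of $y_i-\frac12$ lie in $[0,1]$. By Abel summation, so do the weighted ones. Using $1\le\rho^{-j}\le4$, we get $r-8\le z_j\le z_0$ for $j\le n$.

For $j>n$, set $y_j=\mathbb I(z_{j-1}\ge\rho)$ and continue the recursion. If $y_j=1$, then $0\le z_j\le z_{j-1}$, because $z_{j-1}\le2r$. If $y_j=0$, then $0\le z_j<1$. So $0\le z_j\le z_0$ for all $j$. Unrolling $z_{j-1}=\rho(y_j+z_j)$ gives $z_j=\sum_{i\ge1}\rho^iy_{j+i}$, as required. ∎

## E Proof of Proposition 1

For part (a), take $u=v=w$ and $f=F$. The proof of Theorem 1 used the Lipschitz condition only for rounding, so (2) holds. Choose $\eta=mB(K/T)^{1/3}$.

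For part (b), round as in Appendix A. Let $j\ge0$ be the least index such that $u_{j+1}=1$ or $w_{j+2}\ge w_{j+1}/2$. The ratios are nondecreasing, so every final segment of the lags after $j$ is $\frac12$-graded. The earlier ratios are below $1/2$, which gives $2^j\le2B$ and $u_{j+1}\le2^{1-j}B$.

Modify each draw in Algorithm 1 as follows. Choose $j'$ uniformly from $\{0,\dots,\lfloor\log_2(2B)\rfloor\}$, and replace the bits at lags up to $j'$ with fresh fair coins. To reproduce the tally of a given pattern, it suffices that $j'=j$, that the fresh coins match the pattern, and that the later lags match its tally there. By Lemma 1, this has probability at least
$$
\frac{2^{-j}}{32m\,u_{j+1}^2\,(2+\log_2B)}\ge\frac1{128mB^2(2+\log_2B)}.
$$
After each $Q_i$ is enlarged by a logarithmic factor, the proof of Theorem 1 applies unchanged. ∎
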